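# Nonlinear Message Passing Approximates Abelian Convolutions with Almost Linear Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many real numbers a message passing neural network (MPNN) must send to simulate a global convolution, given any equivariant graph transformation that does not read the features. Local computation is not charged. On a cycle of length $n$, the fast Fourier transform evaluates a convolution with $O(n\log n)$ operations. We prove that, for a random filter, linear MPNNs of any depth must send $n^{3/2-o(1)}$ numbers even for constant error. The same holds for exact simulation by differentiable MPNNs, and we determine this cost up to logarithmic factors for every finite abelian group. Our main result is that nonlinear approximation removes the gap. If the automorphism group of a structure with $N$ objects is abelian and acts freely, then every equivariant linear layer is approximated on all bounded inputs by a polynomial MPNN that sends $N^{1+o(1)}$ numbers, with polylogarithmic dependence on the accuracy. Nonlinearity therefore saves a polynomial factor on a linear task. The construction uses sets without arithmetic progressions to compute with all Fourier coefficients in parallel.

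## 1 Introduction

We investigate how much communication standard message passing needs to imitate a global convolution. Such layers are the core of spectral graph neural networks (GNNs) [Bruna et al., 2014], Fourier neural operators [Li et al., 2021], and global filter networks [Rao et al., 2021]. On a periodic domain, the fast Fourier transform (FFT) evaluates them in almost linear time.

Jogl et al. [2023] showed that many non-standard GNNs can be simulated by an MPNN on a transformed graph, which formalizes a proposal of Veličković [2022]. Their simulations are about as cheap as the original architectures, and they leave open whether simulation can cause a large increase in cost. Convolution is a natural test. The layer commutes with translations, but the intermediate values of the FFT depend on a choice of origin. A graph transformation respects symmetries and cannot inspect the features, so it cannot choose an origin. A continuous network cannot elect one either: the non-constant signals on a cycle form a connected set, so a continuous choice would be constant and hence not equivariant. Dym et al. [2024] study such obstructions in general.

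**Related Work.** Loukas [2020] bounds the power of MPNNs through their communication on a given graph. Najafgholizadeh and Afsharchi [2026] study approximation limits of spectral GNNs on a fixed periodic lattice. In our setting the graph may be replaced, so the networks are symmetric circuits in the spirit of Anderson and Dawar [2017]. Symmetric circuits have recently been used to study permutation-invariant networks [Cost of Symmetry, 2026]. There the group has order $n!$, whereas ours has order $n$.

Wang and Zhang [2022] argue that spectral GNNs can be highly expressive without nonlinearity. We show that its absence can be expensive. Nonlinearity is known to help in index coding [Lubetzky and Stav, 2009], and Jukna and Schnitger [2011] ask whether it helps Boolean circuits to compute linear maps. Our separation concerns approximation by symmetric networks over the reals and does not settle their question. For general filters on the cycle, the best previous bound known to us with continuous equivariant operations is $O(n^{3/2})$. It comes from the baby-step giant-step method [Paterson and Stockmeyer, 1973, Halevi and Shoup, 2018].

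**Our Approach.** A pointwise product of two signals mixes all pairs of frequencies. We divide the frequencies into $n^{o(1)}$ classes without arithmetic progressions, following Behrend [1946] and Green and Wolf [2010]. Within a class, a cheap filter removes all mixed terms. Progression-free sets remove unwanted terms in a similar way in communication protocols [Chandra et al., 1983] and matrix multiplication [Coppersmith and Winograd, 1990].

This lets an MPNN multiply Fourier coefficients frequency by frequency, although no vertex stores one. We raise the phase of each coefficient to a power, read the value of the filter from a local polynomial, and cancel the power again.

**Main Contributions.** We give an exact linear simulation of convolutions over every finite abelian group (Section 3). We prove that its traffic is optimal up to logarithmic factors for random filters, and that convolutions can fail to be weakly simulatable in the sense of Jogl et al. (Section 4). Our main theorem gives an approximate nonlinear simulation with almost linear traffic (Section 5).

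## 2 Background

Logarithms have base 2, and implicit constants are absolute. A *relational structure* consists of objects, neighborhood functions, and features. A *structure-to-graph encoding* [Jogl et al., 2023] builds a directed graph with structural features from the objects and neighborhoods alone. The objects are among its vertices, and their input features are attached afterwards.

Encodings are equivariant. We take this to mean that the automorphism group of the featureless structure acts on the graph, preserves its edges and structural features, and extends its action on the objects. Conversely, every such graph defines an encoding on the isomorphism class of the structure. We impose no time limit on encodings unless we say so.

**Definition 2.1. (Periodic Structure)** A structure is *periodic* if its automorphism group $\Gamma$ is abelian and acts freely on the objects. We identify the objects with $\Gamma\times\{1,\dots,c\}$ and write $n=|\Gamma|$ and $N=cn$.

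Every finite abelian group occurs with $c=1$: use one neighborhood $h\mapsto\{h+g\}$ for each generator $g$. Several feature channels can be treated as additional objects. Our theorems assume $n\ge4$.

An input is a signal $x:\Gamma\to\mathbb R^c$. We write the dual group $\widehat\Gamma$ additively, call its elements *frequencies*, and denote the character of $a$ by $\chi_a$. Thus
$$x=\sum_a\hat x(a)\chi_a,\qquad \|x\|^2=\frac1n\sum_h|x(h)|^2=\sum_a|\hat x(a)|^2 .$$

**Definition 2.2. (Convolution)** A *convolution* is a linear map $M$ on signals that commutes with $\Gamma$. Equivalently, $\widehat{Mx}(a)=M(a)\hat x(a)$ for complex $c\times c$ matrices with $M(-a)=\overline{M(a)}$. Its norm is $\max_a\|M(a)\|$.

In each round of an MPNN, every edge carries a real vector computed from its feature and the state of its source. Every vertex then updates its state from the multiset of incoming messages and edge features. Finally, each object outputs one coordinate of its state. All these maps, and the message dimensions, may depend on the round and on structural features. States may have any finite dimension.

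We call an MPNN *linear*, *polynomial*, or *differentiable* if all its message and update maps have this property. Our constructions aggregate only by summing over edges with equal features.

**Definition 2.3. (Traffic and Simulation)** The *traffic* of an MPNN is the number of real numbers it sends, summed over all edges and rounds. It *$\varepsilon$-simulates* a layer $\phi$ if its output is within distance $\varepsilon$ of $\phi(x)$ for every $\|x\|\le1$. The simulation is *exact* if $\varepsilon=0$.

## 3 Linear Simulation

The cost of linear simulation depends on two parameters. Let $e_\Gamma$ be the largest order of an element of $\Gamma$. Let $p_\Gamma$ be the largest prime $p$ such that $\Gamma$ contains $\mathbb Z_p\times\mathbb Z_p$, and put $p_\Gamma=1$ if there is none. Full proofs for this section are in Appendix A.

**Theorem 3.1.** *Every convolution on a periodic structure is simulated exactly by a linear MPNN on a suitable encoding with traffic*
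$$O\big(N(\sqrt{e_\Gamma}+p_\Gamma)\log^2n\big).$$

*Proof sketch.* Repeated averaging over subgroups distributes the signal to cyclic quotients of $\Gamma$. This is an equivariant version of the reduction of multidimensional transforms to one-dimensional ones [Auslander et al., 1983]. On each quotient we use baby steps and giant steps. □

## 4 Limits of Simulation

We begin with the original notion of Jogl et al. *Weak simulation* with factor $\zeta$ requires that $\zeta t$ iterations of the Weisfeiler-Leman algorithm (WL) on the encoded graphs refine $t$ applications of the layer. Here $\zeta$ is constant, and the encoding must be computable within the time of one application, up to a constant factor. Full proofs for this section are in Appendix B.

**Proposition 4.1.** *Let $n$ be prime, and consider the layer $(Mx)(h)=\sum_tk_tx(h+t)$ on the directed $n$-cycle, with distinct coefficients $k_t$. If $\zeta$ iterations of WL on an encoding refine one application of $M$, then the encoding has at least $n\big((n-1)^{1/(2\zeta)}-1\big)$ edges.*

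The layer takes $O(n\log n)$ arithmetic operations, so in this cost model it cannot be weakly simulated. This obstruction disappears with logarithmically many rounds, because a single WL color can then describe the entire input. Counting traffic gives an obstruction at every depth.

A *random sign filter* has $c=1$ and uniformly random values $M(a)=M(-a)\in\{-1,1\}$, independent for distinct sets $\{a,-a\}$.

**Theorem 4.2.** *With probability $1-O(1/n)$, a random sign filter $M$ has the following property. On every encoding, every differentiable MPNN whose Jacobian $J$ at $x=0$ satisfies $\|J-M\|<1$ has traffic*
$$\Omega\big(n(\sqrt{e_\Gamma}+p_\Gamma)/\log^2n\big).$$
*In particular, this applies to linear $\varepsilon$-simulations with $\varepsilon<1$ and to exact differentiable simulations.*

*Proof sketch.* The linearized network treats frequencies separately, and a vertex can only carry frequencies that are trivial on its stabilizer. We choose a set of frequencies on which few orbits of messages are active. With $K$ active orbits, the response has $O(K^2)$ parameters and thus few sign patterns. □

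**Example.** By Theorems 3.1 and 4.2, the optimal traffic of linear MPNNs for random sign filters is as follows, up to logarithmic factors.

| Structure | Group | Traffic |
|---|---|---|
| Cycle | $\mathbb Z_n$ | $n^{3/2}$ |
| Torus, $k\ge2$, prime side length | $\mathbb Z_p^k$ | $n^{1+1/k}$ |
| Torus, side length a power of two | $\mathbb Z_{2^j}^k$ | $n^{1+1/(2k)}$ |
| Hypercube with labeled directions | $\mathbb Z_2^k$ | $n$ |

## 5 Nonlinear Simulation

Nonlinear networks achieve almost linear traffic for all of these groups. Full proofs for this section are in Appendix C.

**Theorem 5.1.** *Let $M$ be a convolution of norm at most one on a periodic structure, and let $0<\varepsilon\le1/2$. On a suitable encoding, a polynomial MPNN $\varepsilon$-simulates $M$ in $\log^{O(1)}(N/\varepsilon)$ rounds with traffic*
$$N\cdot2^{O(\sqrt{\log n\,\log\log n})}\cdot\log^{O(1)}(N/\varepsilon).$$

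*Proof sketch.* Suppose $c=1$. We describe each frequency by $d$ digits and work in one progression-free class at a time. A cubic iteration turns each non-negligible coefficient $\hat x(a)$ into a number $\omega(a)$ of modulus close to one. We filter the signal with coefficients $\omega(a)$ by each possible value of each digit.

A local polynomial in these filtered signals and the input has one monomial for each frequency $a$, with coefficient $M(a)$. After removing mixed terms, we obtain $M(a)\hat x(a)\omega(a)^d$ at frequency $(d+1)a$. Multiplying $d$ times by $\overline{\omega(a)}$ returns this value to frequency $a$. An iteration corrects the remaining factor $|\omega(a)|^{2d}$. For $c>1$, a redundant frame keeps the cost linear in $c$. □

On the cycle, a random sign filter therefore needs traffic $n^{3/2-o(1)}$ for linear simulation with error $1/2$. Traffic $n^{1+o(1)}$ suffices for polynomial simulation with any inverse polynomial error.

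**Corollary 5.2.** *Theorem 5.1 has the following extensions.*

1. *The polynomial maps can be replaced by ReLU multi-layer perceptrons.*
2. *Suppose the automorphism group of a structure has a freely acting abelian subgroup of order $n$ and index $\iota$. Then the theorem holds for every linear layer of norm at most one that commutes with all automorphisms, with $\iota$ times the traffic.*

The second part covers arbitrary bounded spectral filters on undirected cycles and on undirected tori of fixed dimension.

The method also applies to kernels computed from the input. The *correlation layer* on three signals is defined by $\hat y=\hat x_1\overline{\hat x_2}\,\hat x_3$. It convolves $x_3$ with the cross-correlation of $x_1$ and $x_2$. It is a version of the mechanism of Wu et al. [2021] without softmax or selection of lags. Here we can bound the local computation as well.

**Theorem 5.3.** *For $0<\varepsilon\le1/2$, the correlation layer over $\mathbb Z_n$ is $\varepsilon$-simulated by a polynomial MPNN whose traffic and total number of arithmetic operations are both at most $n\,2^{O(\sqrt{\log n})}\log^{O(1)}(n/\varepsilon)$.*

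## 6 Discussion and Conclusion

**Discussion.** The networks of Theorem 5.1 are differentiable, but they do not contradict Theorem 4.2. They suppress very small Fourier coefficients, so their Jacobian at zero need not resemble the filter.

Theorem 5.1 bounds communication. Its update maps contain the entries of all matrices $M(a)$, and we do not claim that evaluating them is as fast as the FFT. The overhead is also too large for practical input sizes. The lower bound concerns random filters and does not cover exact simulation by non-differentiable networks.

**Implications.** (1) For simulation, a standard layer on a cycle already incurs a polynomial increase in cost, both for weak simulation and for exact differentiable simulation. (2) For lower bounds, linearizing a network can overestimate the cost of uniform approximation by a polynomial factor. (3) For equivariant architectures, almost linear traffic for abelian convolutions is possible without positional encodings, randomness, or discontinuous canonicalization.

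**Conclusion.** We have determined the worst-case traffic of convolution over every finite abelian group, up to logarithmic factors for linear MPNNs and up to a subpolynomial factor for approximation by continuous MPNNs. It remains open whether polylogarithmic overhead is possible and whether Theorem 5.1 extends to all finite groups.

## References

M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems*, 2017.

L. Auslander, E. Feig, and S. Winograd. New algorithms for the multidimensional discrete Fourier transform. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 1983.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

Å. Björck and C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM Journal on Numerical Analysis*, 1971.

J. Bruna, W. Zaremba, A. Szlam, and Y. LeCun. Spectral networks and locally connected networks on graphs. In *ICLR*, 2014.

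A. K. Chandra, M. L. Furst, and R. J. Lipton. Multi-party protocols. In *STOC*, 1983.

D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 1990.

[Cost of Symmetry] The cost of symmetry: Universality and hardness for permutation-invariant neural networks. *arXiv:2612.30403*, 2026.

R. J. Duffin and A. C. Schaeffer. A class of nonharmonic Fourier series. *Transactions of the AMS*, 1952.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *ICML*, 2024.

M. Fickus and D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra and its Applications*, 2012.

B. Green and J. Wolf. A note on Elkin's improvement of Behrend's construction. In *Additive Number Theory*, 2010.

S. Halevi and V. Shoup. Faster homomorphic linear transformations in HElib. In *CRYPTO*, 2018.

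F. Jogl, M. Thiessen, and T. Gärtner. Expressivity-preserving GNN simulation. In *NeurIPS*, 2023.

S. Jukna and G. Schnitger. Min-rank conjecture for log-depth circuits. *Journal of Computer and System Sciences*, 2011.

Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart, and A. Anandkumar. Fourier neural operator for parametric partial differential equations. In *ICLR*, 2021.

A. Loukas. How hard is to distinguish graphs with graph neural networks? In *NeurIPS*, 2020.

E. Lubetzky and U. Stav. Nonlinear index coding outperforming the linear optimum. *IEEE Transactions on Information Theory*, 2009.

A. Najafgholizadeh and M. Afsharchi. Approximation limits of spectral graph neural networks on periodic lattices. *arXiv:2610.22713*, 2026.

D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.

M. S. Paterson and L. J. Stockmeyer. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 1973.

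Y. Rao, W. Zhao, Z. Zhu, J. Lu, and J. Zhou. Global filter networks for image classification. In *NeurIPS*, 2021.

P. Veličković. Message passing all the way up. In *ICLR Workshop on Geometrical and Topological Representation Learning*, 2022.

X. Wang and M. Zhang. How powerful are spectral graph neural networks. In *ICML*, 2022.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

H. Wu, J. Xu, J. Wang, and M. Long. Autoformer: Decomposition transformers with auto-correlation for long-term series forecasting. In *NeurIPS*, 2021.

## A Proofs for Linear Simulation (Section 3)

Put $\tau=1+\log n$. Euler's function satisfies $\varphi(m)\ge m/\tau$ for $m\le n$. For a subgroup $W\le\widehat\Gamma$, let $W^\perp\le\Gamma$ be its annihilator. The quotient $\Gamma_W=\Gamma/W^\perp$ has order $|W|$ and dual group $W$. In all constructions, the structural features name the orbits of vertices and edges.

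### A.1 Programs

A *register* is a function $u:\Gamma\to\mathbb C$, stored on an auxiliary copy of $\Gamma$ with one entry per vertex. A *program* uses two operations.

- A *local step* applies the same polynomial at every vertex to the register entries and their conjugates.
- A *shift* computes $(T_gu)(h)=u(h+g)$. It multiplies $\hat u(a)$ by $\chi_a(g)$.

A shift uses the edges $(h+g,h)$ with feature $g$ and has traffic at most $2n$. Local steps have no traffic, and independent shifts run in the same round. Moving the input from the objects and returning the real part of the result costs $2N$. Thus every program is an MPNN on an encoding.

### A.2 Splitting into Quotients

**Lemma A.1.** *Let $A\le\widehat\Gamma$ and $\mathcal W=\{A+\langle a\rangle\mid a\in\widehat\Gamma\}$. Let $p$ be the largest prime dividing $[\widehat\Gamma:A]$ whose Sylow subgroup in $\Gamma$ is not cyclic, or $1$ if there is none. For $W\in\mathcal W$, define a convolution $M_W$ on $\Gamma_W$ by $M_W(a)=M(a)$ if $A+\langle a\rangle=W$, and $M_W(a)=0$ otherwise.*

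*Then $\sum_{W\in\mathcal W}|W|\le\tau n$. For $\varepsilon\ge0$, programs that $(\varepsilon/n)$-simulate the $M_W$ yield an $\varepsilon$-simulation of $M$. The additional operations are linear, take $O(\log n)$ rounds, and have traffic $O(pN\log^2n)$.*

*Proof.* Choose a chain $\widehat\Gamma=A_0>\dots>A_\ell=A$ with prime indices $p_j=[A_j:A_{j+1}]$. Let $\mathcal W_j=\{A_j+\langle a\rangle\mid a\in\widehat\Gamma\}$. The frequencies that give a particular $W\in\mathcal W_j$ are those that generate the cyclic group $W/A_j$. There are at least $|W|/\tau$ of them. These sets partition $\widehat\Gamma$, so $\sum_{W\in\mathcal W_j}|W|\le\tau n$.

Form a tree with levels $\mathcal W_j$, in which $W'\in\mathcal W_{j+1}$ has parent $W=W'+A_j$. Fix $a_0$ that generates $W/A_j$. If $W'\ne W$, then $W'\cap A_j=A_{j+1}$, and $W'/A_{j+1}$ maps isomorphically onto $W/A_j$. Hence $W'$ is generated by $A_{j+1}$ and an element of $a_0+A_j$, which leaves at most $p_j$ choices. Such a child has index $p_j$ in $W$, so it is unique if the Sylow $p_j$-subgroup is cyclic. Every tree node therefore has at most $p+1$ children.

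Create a copy of $\Gamma_W$ for each tree node. Join it to each child along the quotient map, with $|W|$ edges in each direction. Starting from the root, average the signal along these edges. The copy of $\Gamma_W$ receives $\sum_{a\in W}\hat x(a)\chi_a$, whose norm is at most $\|x\|$.

Apply the programs at the leaves. Send their results back to the root and add them along the way. Each frequency is assigned to exactly one leaf, and there are at most $n$ leaves, so the error is at most $\varepsilon$. Each of the at most $\log n$ levels has traffic at most $2c(p+1)\tau n$. □

### A.3 Proof of Theorem 3.1

Apply Lemma A.1 with $A=0$ and $\varepsilon=0$. Every $\Gamma_W$ is cyclic of some order $m\le e_\Gamma$. Let $T$ be the shift by a generator and let $b=\lceil\sqrt m\rceil$. For suitable real matrices $k_t$,
$$M_Wx=\sum_{i=0}^{b-1}T^{ib}\Big(\sum_{j=0}^{b-1}k_{ib+j}T^jx\Big).$$
This uses at most $2bc$ shifts and thus has traffic $O(c|W|\sqrt{e_\Gamma})$. Summing over $W$ proves the theorem. □

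## B Proofs for Limits of Simulation (Section 4)

### B.1 Proof of Proposition 4.1

Every vertex orbit has size $1$ or $n$. Identify each large orbit equivariantly with $\mathbb Z_n$. An edge orbit between large orbits consists of the $n$ edges from position $h+g$ to position $h$, for some offset $g$. Suppose there are $K$ such edge orbits. Let $B_t$ be the set of sums of at most $t$ offsets, and let $B=B_\zeta$. Then $|B-B|\le(K+1)^{2\zeta}$.

Assume that $(K+1)^{2\zeta}<n-1$, and choose distinct $s,s'\notin B-B$. Let $x_s$ have value $1$ at position $0$, value $2$ at position $s$, and value $0$ elsewhere. Call $(x(h+b))_{b\in B}$ the *view* of $h$. No view contains both nonzero values. Consequently, $x_s$ and $x_{s'}$ have the same multiset of views and the same view at $0$.

Two statements follow together by induction on $t\le\zeta$. Each fixed vertex has the same color on both inputs. The color at position $h$ of a large orbit is the same function of $(x(h+b))_{b\in B_t}$ on both inputs. For the first statement, a fixed vertex receives messages from entire orbits, and the multisets of views agree. For the second, the in-neighbors of a vertex in a large orbit are fixed or lie at one of the offsets.

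Object $0$ thus receives the same color on both inputs. Its outputs $k_0+2k_s$ and $k_0+2k_{s'}$ differ, a contradiction. Hence $K\ge(n-1)^{1/(2\zeta)}-1$. □

### B.2 Proof of Theorem 4.2

Fix a network with $\|J-M\|<1$ and let $\mathcal T$ be its traffic. The Jacobian is a convolution, and
$$\operatorname{sign}\operatorname{Re}J(a)=M(a)\quad\text{for every }a.\tag{1}$$
With probability at least $1-2^{1-n/2}$, the function $M(a)$ is not constant. Then $J$ is not a scalar, so the objects receive messages and $\mathcal T\ge n$.

**Linearization.** A *wire* consists of a round, an edge orbit, and one coordinate of its message. The *spectrum* of a vertex or wire is the annihilator of its stabilizer. A wire with spectrum $W$ has $|W|$ edges. Hence $\mathcal T$ is the sum of $|W|$ over all wires. The spectrum of a wire contains the spectra of both its ends.

Differentiate the network at zero, extend scalars to $\mathbb C$, and use the input $\chi_a$. By equivariance, translating a vertex or edge by $g$ multiplies its linearized value by $\chi_a(g)$. In particular, the state of a vertex vanishes unless $a$ lies in its spectrum. Call a wire *active* at $a$ if the spectra of both ends contain $a$. Other wires do not affect the output.

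Choose a base vertex in each orbit, with object $0$ as the base object. For each wire $k$, choose one edge that enters a base vertex, and let $y_k(a)$ be its value. Its source is the translate of a base vertex by some $g_k$. If the wire is active, all its edges into that base vertex carry the same value, because they are translates under the stabilizer of the vertex.

Order the wires by round. Expanding the states in terms of earlier messages gives
$$y_k(a)=\chi_a(g_k)\Big(\beta_{k0}+\sum_{l<k}\beta_{kl}y_l(a)\Big),\qquad J(a)=\beta_0+\sum_l\beta_ly_l(a).\tag{2}$$
Here only active wires occur. The coefficients are real and do not depend on $a$.

**Tests.** We define a random *test* that marks some wires, and write $K$ for the number of marked wires. There are two cases.

*Case 1: $p_\Gamma\le\sqrt{e_\Gamma}$.* Choose a uniformly random frequency $b$ of order $e_\Gamma$, and mark the wires whose spectrum contains $b$. The group has a direct summand $\mathbb Z_{e_\Gamma}$, so there are at least $n/\tau$ choices of $b$. Therefore $\mathbb EK\le\tau\mathcal T/n$.

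Let $Z$ be the set of generators of $\langle b\rangle$. The same wires are active at all frequencies in $Z$, and they are marked. Put $z=|Z|=\varphi(e_\Gamma)$.

*Case 2: $p=p_\Gamma>\sqrt{e_\Gamma}$.* Then $p^2\nmid e_\Gamma$, so $\widehat\Gamma=V\oplus B$ with $V\cong\mathbb Z_p^r$, $r\ge2$, and $p\nmid|B|$. Independently choose a uniformly random plane $P\le V$ and a uniformly random $b\in B$. Mark the vertices and wires whose spectrum contains $P$ and $b$. Every subgroup $W$ equals $(W\cap V)\oplus(W\cap B)$, so it contains $P$ and $b$ with probability at most $|W|/n$. Therefore $\mathbb EK\le\mathcal T/n$.

Suppose the spectrum of an unmarked vertex contains $b+a$ with $a\in P\setminus\{0\}$. Then it contains $b$ and meets $P$ exactly in the line $\langle a\rangle$. Discard this line if a wire joins the vertex to a marked vertex, in either direction. Such a wire is marked, so at most $K$ lines are discarded.

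Let $Z$ consist of all $b+a$ with $a\ne0$ on a remaining line. At these frequencies, no active wire joins a marked and an unmarked vertex. The objects are marked, so (2) holds throughout $Z$ using just the wires with two marked ends. Put $z=p^2/4$. If $K\le\sqrt z$, then $|Z|\ge(p+1-K)(p-1)\ge z$.

In both cases, fix the test and an integer $0\le K_0\le\sqrt z$. Every network with $K\le K_0$ satisfies a single recurrence (2) with at most $K_0$ wires on a set $Z$ of size at least $z$. There are at most $n^{K_0}$ possibilities for $Z$.

**Counting.** Warren's theorem [1968] implies that $m$ real polynomials of degree at most $\Delta\ge1$ in $v$ variables attain at most $(11\Delta m)^v$ sign patterns without zeros. Pad (2) to $K_0$ wires with zero coefficients. Once $Z$ and the $g_k$ are fixed, the values $\operatorname{Re}J(a)$ are polynomials of degree at most $K_0+1$ in at most $(K_0+1)^2$ variables. The number of possible pairs of a set $Z$ and a sign pattern on it is therefore at most
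$$n^{2K_0}\big(11(K_0+1)n\big)^{(K_0+1)^2}=2^{O((K_0+1)^2\log n)}.$$
Each pair agrees with $M$ with probability at most $2^{-z/2}$.

Let $\gamma\le1/4$ be a sufficiently small absolute constant. Call a test *good* if every network satisfying (1) has $(K+1)^2>\gamma z/\log n$. If $\gamma z<\log n$, every test is good. Otherwise, apply the count with the largest $K_0$ such that $(K_0+1)^2\le\gamma z/\log n$. A given test then fails to be good with probability at most $2^{-z/4}\le1/n$.

By Markov's inequality, with probability at least $1-2/n$ over $M$, at least half of the tests are good. For every admissible network, this gives
$$\frac{2\tau\mathcal T}{n}\ge\mathbb EK+1\ge\frac12\sqrt{\frac{\gamma z}{\log n}}.$$
In both cases $z=\Omega\big((\sqrt{e_\Gamma}+p_\Gamma)^2/\tau\big)$, which proves the theorem. □

## C Proofs for Nonlinear Simulation (Section 5)

In Sections C.1 to C.5, the group may have any order $n\ge2$.

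### C.1 Arc Filters

An *arc filter* is the orthogonal projection onto the frequencies $a$ for which $\chi_a(g)$ lies in a given arc of the unit circle, where $g\in\Gamma$ is fixed. We implement these filters with the rational approximation method of Newman [1964].

**Lemma C.1.** *For $0<\delta\le1/2$, every arc filter is within operator norm $\delta$ of a linear program with $O(\log^2n\,\log(1/\delta))$ shifts. The same bound holds for the arithmetic operations per vertex.*

*Proof.* Let $T=T_g$, so that $T^n=I$. For $\beta\in\mathbb C$, put $G_k=\sum_{j<k}\beta^{k-1-j}T^j$. Then
$$(T-\beta I)G_n=(1-\beta^n)I,\qquad G_{2k}=(T^k+\beta^kI)G_k,\qquad G_{k+1}=TG_k+\beta^kI.$$
Each $T^k$ is a single shift. If $\beta^n\ne1$, we can therefore apply $(T-\beta I)^{-1}$ with $O(\log n)$ shifts. By factoring, we can apply a rational function of $T$ of degree $\Delta$ with $O(\Delta\log n)$ shifts, provided that it has no pole on the unit circle.

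Assume the arc contains some but not all $n$-th roots of unity, as otherwise the filter is trivial. Move its endpoints to midpoints between consecutive roots without changing the filter. Let $\alpha_0$ be its center and $\psi$ its half-width. Define
$$s(e^{i\alpha})=\frac{\cos(\alpha-\alpha_0)-\cos\psi}{2}=\sin\frac{\psi+\alpha-\alpha_0}{2}\,\sin\frac{\psi-\alpha+\alpha_0}{2}.$$
This is a Laurent polynomial of degree one. At the $n$-th roots of unity we have $n^{-2}\le|s|\le1$, and $s$ is positive exactly on the arc.

Choose an even $k=O(\log(1/\delta))$ with $3^{-k}\le\delta$, and let
$$P(s)=\prod_{j=0}^{\lceil2\log n\rceil}(s+2^{-j})^k,\qquad R(s)=\frac{P(s)}{P(s)+P(-s)}.$$
The denominator is positive for all real $s$. For $s\in[n^{-2},1]$, every ratio $|s-2^{-j}|/(s+2^{-j})$ is at most one, and some ratio is at most $1/3$. Hence $P(-s)\le\delta P(s)$. It follows that $R\circ s$ is within $\delta$ of the indicator of the arc at every $n$-th root of unity. Its degree is $O(k\log n)$. □

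### C.2 Progression-Free Regions

Suppose $\Gamma$ has $r$ generators, and fix an integer $q\ge2$.

**Lemma C.2.** *There are $g_1,\dots,g_d\in\Gamma$ with $1\le d\le r+\log_qn$ and the following property. Define $\theta(a)\in[0,1)^d$ by $\chi_a(g_j)=e^{2\pi i\theta_j(a)}$. Then $\|\theta(a)-\theta(b)\|_\infty\ge1/(2q)$ whenever $a\ne b$.*

*Proof.* Write $\Gamma$ as a direct sum of at most $r$ nontrivial cyclic groups. For a summand of order $m$ with generator $g$, take the elements $q^kg$ with $0\le k<\lceil\log_qm\rceil$.

If $a\ne b$, then for some summand the number $\arg\chi_{a-b}(g)/(2\pi)$ has distance $\beta\in[1/m,1/2]$ from the integers. The least $k\ge0$ with $q^k\beta\ge1/(2q)$ lies in the chosen range and satisfies $q^k\beta\le1/2$. The coordinate belonging to $q^kg$ separates $a$ and $b$ as required. □

The map $\theta$ is additive modulo $\mathbb Z^d$. Fix an integer $D\ge2$ and put $Q=32dDq^2$. The *digits* of $a$ are $t_j(a)=\lfloor Q\theta_j(a)\rfloor$. By Lemma C.2, they determine $a$.

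Partition $[0,1)^d$ into *regions* according to the values of
$$\lfloor D\xi_1\rfloor,\ \dots,\ \lfloor D\xi_d\rfloor,\qquad\text{and}\qquad\sum_j\lfloor Q\xi_j\rfloor^2 .$$
There are at most $D^ddQ^2$ regions.

**Lemma C.3.** *Let $\xi_0,\dots,\xi_k$ lie in one region, with $1\le k\le D$ and $\xi_1+\dots+\xi_k\equiv k\xi_0\pmod{\mathbb Z^d}$. Then any two of these points have distance less than $1/(2q)$. In particular, those of the form $\theta(a)$ all belong to the same frequency $a$.*

*Proof.* Each coordinate of $\sum_{i=1}^k(\xi_i-\xi_0)$ is an integer of absolute value less than $k/D\le1$. The sum is therefore zero.

For $\xi\in[0,1)^d$, the difference between $|\xi|^2$ and $Q^{-2}\sum_j\lfloor Q\xi_j\rfloor^2$ lies in $[0,2d/Q)$. The latter quantity is constant on the region. Hence
$$\sum_{i=1}^k|\xi_i-\xi_0|^2=\sum_{i=1}^k\big(|\xi_i|^2-|\xi_0|^2\big)<\frac{2dD}{Q}=\frac1{16q^2}.$$
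The triangle inequality and Lemma C.2 finish the proof. □

### C.3 Computing Frequency by Frequency

Fix a region $\Sigma$ and let $S=\{a\mid\theta(a)\in\Sigma\}$. For $1\le k\le D$, let $\Pi_k$ be the projection onto the frequencies $b$ with $\theta(b)\equiv k\xi\pmod{\mathbb Z^d}$ for some $\xi\in\Sigma$.

**Lemma C.4.** *The projection $\Pi_k$ can be computed with additions and at most $d^2Q^3$ arc filters, arranged in $d$ stages.*

*Proof.* Since $D$ divides $Q$, the region restricts each digit to $Q/D$ consecutive values and prescribes the sum $\sigma_0$ of their squares. For an allowed value $t$ of digit $j$, let $A_{j,t}$ select the frequencies $b$ with
$$\theta_j(b)\in[kt/Q,\,k(t+1)/Q)\pmod1.$$
For fixed $j$, these arcs are disjoint because $k\le D$.

Start with $u_{0,0}=u$ and $u_{0,\sigma}=0$ for $\sigma\ne0$. For $1\le j\le d$ and $0\le\sigma<dQ^2$, compute
$$u_{j,\sigma}=\sum_tA_{j,t}\,u_{j-1,\sigma-t^2},$$
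where terms with a negative index are zero. Then $u_{d,\sigma_0}=\Pi_ku$. Every intermediate register is an orthogonal projection of $u$. □

For $f:S\to\mathbb C$, define the register
$$[f]_k=\sum_{a\in S}f(a)\chi_{ka}.$$
We apply this notation coordinatewise to vector-valued functions. Note that $\Pi_1x=[\hat x]_1$.

**Lemma C.5.** *For $2\le k\le D$ and functions $f,f',f_1,\dots,f_k:S\to\mathbb C$,*
$$\Pi_k\big([f_1]_1\cdots[f_k]_1\big)=[f_1\cdots f_k]_k,\tag{3}$$
$$\Pi_{k-1}\big([f]_k\,\overline{[f']_1}\big)=[f\overline{f'}]_{k-1}.\tag{4}$$

*Proof.* A term of the first product has frequency $a_1+\dots+a_k$ with all $a_i\in S$. It survives exactly when $\sum_i\theta(a_i)\equiv k\xi$ for some $\xi\in\Sigma$. By Lemma C.3, this forces all $a_i$ to be equal. Conversely, a term with equal $a_i$ survives by taking $\xi=\theta(a_1)$.

A term of the second product has frequency $ka-a'$. It survives exactly when $\theta(a')+(k-1)\xi\equiv k\theta(a)$ for some $\xi\in\Sigma$. By Lemma C.3 with $\xi_0=\theta(a)$, this happens exactly when $a=a'$. □

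The next lemma applies an arbitrary table at a communication cost that does not depend on its entries.

**Lemma C.6.** *Let $D=d+1$ and fix $B:S\to\mathbb C^{1\times c}$. From registers $[f]_1$ and $[\omega]_1$, where $f:S\to\mathbb C^c$ and $\omega:S\to\mathbb C$, we can compute $[\,|\omega|^{2d}Bf\,]_1$ with local steps, $dQ$ arc filters, and $d+1$ projections $\Pi_k$.*

*Proof.* Use arc filters to compute $u_{j,t}=[\omega\cdot\mathbf 1_{t_j=t}]_1$ for all $1\le j\le d$ and $0\le t<Q$. In one local step, form
$$U=\sum_{a\in S}\big(B(a)[f]_1\big)\prod_{j=1}^du_{j,t_j(a)}.$$
In each summand, $B(a)$ is a constant row vector. By (3), applying $\Pi_{d+1}$ to this summand gives $[F_a]_{d+1}$, where
$$F_a(b)=B(a)f(b)\,\omega(b)^d\prod_j\mathbf 1_{t_j(b)=t_j(a)}.$$
The digits determine the frequency, so $F_a(b)=0$ unless $b=a$. Thus $\Pi_{d+1}U=[\omega^dBf]_{d+1}$. Now apply (4) with $f'=\omega$ for $k=d+1,d,\dots,2$. □

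### C.4 A Frame That Tolerates Erasures

For $c>1$, any fixed linear functional vanishes on some nonzero coefficient vectors. We therefore use a numerically erasure-robust frame [Fickus and Mixon, 2012]. We include the standard existence argument.

**Lemma C.7.** *There is an absolute constant $\kappa>0$ such that, for every $c$ and $m=8c$, there are $v_1,\dots,v_m\in\mathbb C^c$ with*
$$\sum_{i=1}^mv_iv_i^*\preceq I,\qquad\sum_{i\in H}v_iv_i^*\succeq\kappa I\quad\text{whenever }|H|\ge m/2.$$

*Proof.* Let $Y$ be an $m\times c$ matrix of independent standard complex Gaussians. The usual bound $\mathbb E\|Y\|\le\sqrt2(\sqrt m+\sqrt c)$ gives $\|Y\|\le4\sqrt m$ with probability at least $1/2$.

Put $s=10^{-4}$. For a fixed unit vector $z$, each coordinate of $Yz$ has modulus below $s$ with probability at most $s^2$. The probability that at least $m/4$ coordinates do so is at most $2^ms^{m/2}$. The unit sphere has an $(s/16)$-net of size at most $(48/s)^{2c}$. The union bound over this net is at most $(2^8\cdot48^2s^2)^c<1/2$.

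Fix $Y$ that satisfies the norm bound and avoids all these events. Let $Y_H$ consist of at least half of its rows. Then $|Y_Hz|\ge s\sqrt m/2$ on the net, and hence $|Y_Hz|\ge s\sqrt m/4$ on the whole sphere. Take the $v_i^*$ to be the rows of $Y/(4\sqrt m)$, and put $\kappa=(s/16)^2$. □

### C.5 Groups with Few Generators

**Proposition C.8.** *Let $d$ be as in Lemma C.2, let $0<\varepsilon\le1/2$, and put $L=\log(Nqd/\varepsilon)$. Every convolution of norm at most one is $\varepsilon$-simulated by a program with $(dL)^{O(1)}$ rounds and traffic $N(d+1)^d(dqL)^{O(1)}$.*

*Proof.* Put $D=d+1$. We first use exact arc filters and process all regions with nonempty $S$ in parallel. Fix one of them. Let $\|x\|\le1$ and put
$$\rho=\frac{\varepsilon}{4\sqrt n},\qquad\eta=\rho\sqrt{\kappa/m}.$$

**Normalizing phases.** Compute $[\hat x]_1=\Pi_1x$. For each $i\le m$, start with $\omega_i=v_i^*\hat x$, which has modulus at most one. Apply the iteration of Björck and Bowie [1971],
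$$\omega_i\leftarrow\tfrac12\,\omega_i\,(3-|\omega_i|^2).$$
One iteration on $[\omega_i]_1$ takes two projections: (3) gives $[\omega_i^2]_2$, and (4) then gives $[|\omega_i|^2\omega_i]_1$.

The modulus evolves by $s\mapsto s(3-s^2)/2$, which maps $[0,1]$ into itself. For $s\le1/2$, it multiplies $s$ by at least $11/8$. For $s\ge1/2$, it multiplies $1-s$ by $(1-s)(2+s)/2\le5/8$. After $O(L)$ iterations, every initial modulus of at least $\eta$ has therefore reached $1-1/(4d)$. At these frequencies $|\omega_i|^{2d}\ge1/2$.

With the final values of the $\omega_i$, define
$$G(a)=\sum_{i=1}^m|\omega_i(a)|^{2d}\,v_iv_i^* .$$
We always have $0\preceq G(a)\preceq I$. Suppose $|\hat x(a)|\ge\rho$. The indices with $|v_i^*\hat x(a)|<\eta$ contribute less than $m\eta^2\le\kappa|\hat x(a)|^2$ to $\sum_i|v_i^*\hat x(a)|^2$. By Lemma C.7, there are fewer than $m/2$ of them. Applying the lemma to the other indices gives
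$$G(a)\succeq(\kappa/2)I\qquad\text{if }|\hat x(a)|\ge\rho.\tag{5}$$

**Applying the filter.** For each $i$, apply Lemma C.6 with $f=\hat x$, $\omega=\omega_i$, and $B(a)=v_i^*M(a)$. Multiply the results locally by $v_i$ and add them. This gives $[GM\hat x]_1$. With $B(a)=v_i^*$, the same procedure turns any $[y]_1$ into $[Gy]_1$.

We can thus run the frame algorithm [Duffin and Schaeffer, 1952],
$$y_0=0,\qquad y_{k+1}=y_k+GM\hat x-Gy_k .$$
By induction, $M\hat x-y_k=(I-G)^kM\hat x$. In particular $|y_k(a)|\le1$. By (5), the error at $a$ is at most $(1-\kappa/2)^k|\hat x(a)|$ if $|\hat x(a)|\ge\rho$. Otherwise it is at most $\rho$.

Output the sum of $[y_k]_1$ over all regions. Its squared error is at most
$$(1-\kappa/2)^{2k}+n\rho^2\le\varepsilon^2/4$$
for some $k=O(\log(1/\varepsilon))$.

**Cost.** Each region uses $O(cdL)$ projections and $O(cdQL)$ further arc filters. By Lemma C.4 and the bound on the number of regions, the program uses $c(d+1)^d(dqL)^{O(1)}$ arc filters in total. It has $\Lambda=O(d^2L)$ stages, each consisting of parallel arc filters or parallel local steps.

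**Approximating the arc filters.** Replace each arc filter by the program of Lemma C.1 with accuracy $\delta$. We bound the change in the maximum norm over all register entries.

In the exact computation, every register of the form $[f]_k$ has $|f|=O(1)$ and hence entries $O(n)$. Every other register is a product of at most $d+1$ such registers, a sum of such products with bounded coefficients, or an orthogonal projection of one of these. A projection increases the maximum norm by a factor of at most $\sqrt n$. There is therefore a bound $E=(Nqd)^{O(d)}$ on all entries. Enlarging $E$, we may also assume that $E\ge2\sqrt n$ and that the absolute coefficients of each local polynomial sum to at most $E$.

The local polynomials have degree at most $d+1$. They are thus $E^{O(d)}$-Lipschitz within distance one of the exact values. An approximate arc filter multiplies the existing error by at most $2\sqrt n$ and adds at most $\delta\sqrt nE$. By induction over the stages, the error is at most $\delta E^{O(d\Lambda)}$, as long as this bound is at most one.

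Some $\delta$ with $\log(1/\delta)=(dL)^{O(1)}$ makes this error at most $\varepsilon/2$. Each arc filter then takes $(dL)^{O(1)}$ shifts and rounds. Taking the real part of the output does not increase the error. This proves both bounds. □

### C.6 Proof of Theorem 5.1

Put $q=\lceil2^{\sqrt{\log n\log\log n}}\rceil$. Let $A\le\widehat\Gamma$ be the sum of the Sylow subgroups for primes larger than $q$, and apply Lemma A.1. The splitting has traffic $O(qN\log^2n)$.

The group $A$ is generated by at most $\log_qn$ elements. Every $W=A+\langle a\rangle$, and hence $\Gamma_W\cong W$, is generated by at most one more. If $W$ is trivial, then $M_W$ is a local step. Otherwise, apply Proposition C.8 to $M_W$ with accuracy $\varepsilon/n$. Here
$$d\le1+2\log_qn\le1+2\sqrt{\log n/\log\log n},$$
so
$$(d+1)^d(dq)^{O(1)}=2^{O(\sqrt{\log n\,\log\log n})},\qquad L=O(\log(N/\varepsilon)).$$
The programs run in parallel, and their sizes satisfy $\sum_Wc|W|\le\tau N$. Summing their traffic proves the theorem. □

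### C.7 Proof of Corollary 5.2

For the first part, start with accuracy $\varepsilon/2$. There are finitely many local maps, and their arguments range over compact sets. Approximate each map by a ReLU perceptron, uniformly on a compact neighborhood of its set. By continuity, sufficiently good approximations change the output by at most $\varepsilon/2$. The traffic is unchanged.

For the second part, let $\mathcal A$ be the automorphism group and $\Gamma$ the subgroup. The proof of Theorem 5.1 gives a $\Gamma$-equivariant network $F$. In it, the objects only send their inputs and receive their outputs, so they need no structural features.

Replace its auxiliary vertices $v$ by pairs $(\sigma,v)$ with $\sigma\in\mathcal A$, and identify $(\sigma g,v)$ with $(\sigma,gv)$ for $g\in\Gamma$. This gives $\iota$ copies of the auxiliary graph. An edge between $v$ and an object $u$ becomes an edge between $(\sigma,v)$ and $\sigma u$, with the same direction and feature. Then $\mathcal A$ acts on the resulting graph. The copy indexed by $\sigma$ computes $\sigma F\sigma^{-1}$, which $\varepsilon$-simulates $\sigma M\sigma^{-1}=M$. The objects average the $\iota$ results. □

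### C.8 Proof of Theorem 5.3

Take $D=2$ and $q=\lceil2^{\sqrt{\log n}}\rceil$. Lemma C.2 gives $d\le1+\sqrt{\log n}$. In each region, Lemma C.5 yields
$$\Pi_1\Big(\Pi_2\big(\Pi_1x_1\cdot\Pi_1x_3\big)\cdot\overline{\Pi_1x_2}\Big)=[\hat x_1\overline{\hat x_2}\,\hat x_3]_1 .$$
The sum over all regions is the correlation layer.

There are $2^{O(\sqrt{\log n})}$ regions, and each uses $2^{O(\sqrt{\log n})}$ arc filters in $O(d)$ stages. The error analysis of Proposition C.8 applies, so each arc filter can be replaced by $\log^{O(1)}(n/\varepsilon)$ shifts and arithmetic operations per vertex. The remaining local work consists of a constant number of operations per arc filter and per region. This proves both bounds. □
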